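# Band-limited harmonic networks with Gaussian random couplings obey a three-halves law for covariance capacity at finite sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $N$ quantum harmonic oscillators has of order $N^2$ covariances, which suggests a quadratic information processing capacity. We determine how much of this capacity a random network delivers from $M$ measured copies. The network has one periodically reset ancilla, and its normal frequencies lie in a fixed band that satisfies an explicit stability condition. Inputs are encoded in bounded Gaussian fluctuations, and the readout is linear in the second moments of Gaussian measurements. For completely connected networks with Gaussian couplings we find the capacity up to constant factors for every $M$. It is of order $NM^{1/3}$ up to $M=N^{3/2}$. Beyond that it grows only as $N^{3/2}\sqrt{1+\ln(M/N^{3/2})}$, so quadratic capacity takes exponentially many copies. The upper bound holds for any engineered network in the band once all-to-all Gaussian disorder of fixed strength is added. We also exhibit random spring chains whose capacity exponent, with polynomially many copies, is any prescribed number between one and two.

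## I. Introduction

Reservoir computing processes a time series by driving a fixed dynamical system and training only its readout. Its task-independent figure of merit is the information processing capacity (IPC). With exact observables and fading memory, the IPC equals the number of linearly independent observables [1].

Nokkala et al. [2] introduced reservoirs of harmonic oscillators driven through a single ancilla. Two features make their proposal attractive. Encoding the input in fluctuations gives access to $(N-1)(2N-1)$ covariances instead of $2(N-1)$ first moments. In addition, the network need not be tuned and may be drawn at random. We ask whether these two features are compatible when the covariances must be estimated from data.

Sampling noise is known to reduce capacity. Hu et al. [3] expressed the finite-sampling capacity of a general device through a signal-to-noise spectrum. García-Beni et al. [4] observed the loss of quadratic scaling in a Gaussian optical loop. They argued that it is restored by a reflectivity $1-O(N^{-2})$ together with $M\propto N^8$ copies, and found $M\propto N^6$ sufficient in simulations. Nokkala, Centrone and Arzani [5] bounded the capacity at each single delay, which does not constrain the sum over delays. Classical results on noisy linear networks [6] concern first moments. To our knowledge, no earlier work proves a subquadratic bound on the total covariance capacity of a random network or determines its order.

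Here we do both, for networks whose frequencies lie in a band of the kind specified below. With Gaussian couplings and polynomially many copies, the largest attainable exponent is $3/2$. The ceiling cannot be avoided by a better design that tolerates Gaussian disorder of fixed strength. Random chains, which have different eigenvector statistics, realize every exponent between one and two.

The mechanism comes from random-matrix scattering theory. A few normal modes nearly vanish at the ancilla, as described by the Porter–Thomas law [7]. They cause the power-law decay of a chaotic system with one open channel [8] and the heavy tail of its Wigner time delay [9]. Exact laws for rank-one perturbations of invariant and tridiagonal ensembles are given in [10,11]. We show that the *pairs* of these long-lived modes determine the capacity.

## II. Results

We first define the model (Sect. II A). We then state the upper bound for disordered networks (Sect. II B) and the matching laws for random networks and chains (Sect. II C). Complete proofs are in Methods.

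### A. The model

We use the reservoir of Ref. [2], without a rotating-wave approximation. The Hamiltonian is

$$H=\tfrac12\,p^\top p+\tfrac12\,q^\top Vq,$$

where $V$ is a positive definite $N\times N$ matrix. The couplings $-V_{ij}$ may have either sign. The time $\Delta t$ between inputs is our unit of time.

Oscillator 1 is the ancilla. At step $k$ it is reset to a zero-mean Gaussian state with covariance $\sigma(s_k)$. The inputs $s_k$ are independent and identically distributed. We assume that $\kappa^{-1}\le\sigma(s)\le\kappa$ for a fixed $\kappa$, and that $\sigma(s)$ is not almost surely constant. This includes the thermal, squeezing-strength and squeezing-phase encodings of Ref. [2].

Let $S$ be the symplectic matrix of one step. Let $A$ be its reservoir block and $B$ its ancilla-to-reservoir block. If the spectral radius satisfies $\rho(A)<1$, the reservoir covariance is

$$\sigma_R=\sum_{j\ge0}A^jB\,\sigma(s_{-j})\,(A^jB)^\top. \tag{1}$$

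We run $M$ independent copies on the same inputs and perform a Gaussian measurement, chosen in advance, on each. The output $o$ is an affine function of the products of two outcomes from the same copy. The total capacity is

$$\mathcal C(M)=\sum_z\Big(1-\min_o\mathbb E\,(z-o)^2\Big),$$

where $z$ runs over an orthonormal basis of the zero-mean, square-integrable functions of the input history. The expectation is over inputs and measurement outcomes.

We write $\mathcal C_{\max}$ for the supremum over all such measurements, which may be adapted to the network. We write $\mathcal C_{\rm het}$ for heterodyne detection, whose outcome has covariance $\sigma_R+\sigma_0$ with a fixed $0\le\sigma_0\le\kappa$.

A compact interval $I\subset(0,\infty)$ is an **admissible band** if it contains no multiple of $\pi$ and

$$(1-\theta\cot\theta)(1+\theta'\cot\theta')<\theta^2\qquad\text{for all }\theta,\theta'\in I. \tag{2}$$

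Every compact subinterval of $(0,\pi/2]$ is admissible, because there $0<(1-\theta\cot\theta)/\theta^2\le4/\pi^2$ and $1+\theta'\cot\theta'\le2$. Every small enough interval around a point $\theta\notin\pi\mathbb Z$ is also admissible, because for $\theta=\theta'$ Eq. (2) reads $\sin^2\theta<\theta^2$. We fix an admissible band and put $I^2=\{\theta^2:\theta\in I\}$.

**Lemma 1.** *Suppose that $V$ has distinct eigenvalues in $I^2$ and that no eigenvector vanishes at the ancilla. Then $\rho(A)<1$. Moreover, $W=\sum_{j\ge0}A^jB(A^jB)^\top$ satisfies $c\le W\le C$, with positive constants that depend only on $I$.*

By Lemma 1 of Ref. [2], $\rho(A)<1$ is the condition for the echo state and fading memory properties.

### B. A ceiling for disordered networks

Let $X$ be drawn from the Gaussian orthogonal ensemble (GOE). It is symmetric, with independent centered Gaussian entries of variance $1/N$ off the diagonal and $2/N$ on it. For $\beta>0$ define

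$$\Phi_\beta(x)=\begin{cases}x^{1/(2+\beta)},&0<x\le1,\\[2pt](1+\ln x)^{\beta/(1+\beta)},&x\ge1.\end{cases}$$

**Ceiling Theorem.** *Let $V=V_0+gX$, where $V_0$ is any symmetric matrix, $g>0$, and $\operatorname{spec}V_0+[-3g,3g]\subset I^2$. Both $V_0$ and $g$ may depend on $N$. Put $N_*=N^{3/2}/g$. For every $\varepsilon>0$ there are $C$ and $N_0$, depending only on $I,\kappa,\varepsilon$, with the following property. For each $N\ge N_0$ and $M\ge1$, with probability at least $1-\varepsilon$, we have $\rho(A)<1$ and*

$$\mathcal C_{\max}(M)\le C\min\{N^2,\;N_*\Phi_1(M/N_*)\}.$$

When $g^2N$ is large, a fixed fraction of the quadratic capacity therefore requires $M\ge e^{cg^2N}$. Each coupling carries an error of standard deviation $g/\sqrt N$. Quadratic capacity with polynomially many copies thus requires this error to be $O(\sqrt{\ln N}/N)$, whatever the design $V_0$.

### C. Matching laws and the effect of the disorder statistics

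Let $X_\beta$ be the symmetric tridiagonal matrix with independent entries [12]

$$(X_\beta)_{ii}\sim\mathcal N\!\Big(0,\frac2{\beta N}\Big),\qquad (X_\beta)_{i,i+1}\sim-\frac{\chi_{\beta(N-i)}}{\sqrt{\beta N}},$$

where $\chi_k$ is a chi variable with $k$ degrees of freedom. Then $V=\omega^2+gX_\beta$ describes a chain of positive springs with the ancilla at one end. The mean square of each spring constant does not depend on $\beta$, and smaller $\beta$ means stronger fluctuations.

**Scaling Theorem.** *Fix an encoding as in Sect. II A, and fix $\omega$ and $g>0$ with $[\omega^2-3g,\omega^2+3g]\subset I^2$. Let $V=\omega^2+gX_\beta$ for a fixed $\beta>0$, or let $V=\omega^2+gX$ and set $\beta=1$. Put $N_*=N^{(2+\beta)/(1+\beta)}$. For every $\varepsilon>0$ there are $c,C>0$ and $N_0$ with the following property. For each $N\ge N_0$ and $M\ge1$, with probability at least $1-\varepsilon$, we have $\rho(A)<1$ and*

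$$c\min\{N^2,N_*\Phi_\beta(M/N_*)\}\le\mathcal C_{\rm het}(M)\le\mathcal C_{\max}(M)\le C\min\{N^2,N_*\Phi_\beta(M/N_*)\}.$$

For the completely connected network there are three regimes.

| Number of copies | Order of the capacity |
|---|---|
| $1\le M\le N^{3/2}$ | $NM^{1/3}$ |
| $N^{3/2}\le M\le e^{N}$ | $N^{3/2}\sqrt{1+\ln(M/N^{3/2})}$ |
| $M\ge e^N$ | $N^2$ |

In particular, at fixed $g$ the Ceiling Theorem is sharp in both $N$ and $M$.

The following heuristic explains the exponent. About $m=N(N/T)^{\beta/2}$ modes live longer than $T$ steps. The last $T$ inputs contribute at most $3T$ to the capacity. Older inputs survive only in the roughly $m^2$ covariances among long-lived modes. The two contributions balance at $T=N_*$.

A proof needs two further ingredients. The upper bound must control transients of the non-normal matrix $A$. The lower bound must show that the frequencies of pairs of long-lived modes are distinguishable far below the level spacing.

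## III. Discussion

In the ensembles studied here, counting observables overestimates the capacity available from polynomially many copies by a power of $N$. Fluctuation encoding still gives a real gain over first moments, whose capacity is at most $2(N-1)$. With Gaussian couplings the gain is of order $\sqrt N$, and heterodyne detection reaches it at $M=N^{3/2}$. Thermal and squeezed encodings have the same order of total capacity at every $M$, although they distribute it differently over nonlinear degrees [2].

The chains show that the form of the disorder matters. All-to-all Gaussian disorder caps the exponent at $3/2$. Stronger fluctuations along a chain raise it arbitrarily close to two, because they produce more long-lived modes.

The results have several limits.

- They concern one ancilla and readouts linear in second moments.
- The band is fixed, which excludes sending $\Delta t$ to zero as $N$ grows. Size-dependent tuning such as that of Ref. [4] is not ruled out.
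- The particular networks simulated in Ref. [2], a uniform chain and graphs with uniformly distributed weights, are not covered.
- We have not shown that the dependence on $g$ is sharp as $g\to0$.

## IV. Methods

### A. Conventions and spectral data

The letters $c,C$ denote positive constants that depend only on the parameters fixed in the statement being proved. We write $x\asymp y$ for $cy\le x\le Cy$. The Hilbert–Schmidt norm is $\|\cdot\|_2$.

Let $e$ be the coordinate vector of the ancilla. Let $E_1<\dots<E_N$ be the eigenvalues of $V$, and let $w_a$ be the squared component along $e$ of eigenvector $a$. Put

$$\theta_a=\sqrt{E_a},\qquad F(E)=\sum_a\frac{w_a}{E-E_a},\qquad \tau_0(E)=\frac{|F'(E)|}{1+F(E)^2}.$$

In all our ensembles the eigenvalues are distinct and the weights positive almost surely. The norms of $X$ and $X_\beta$ have moments bounded uniformly in $N$, and are at most 3 with probability tending to one. This is standard for the GOE and follows from Gershgorin's theorem for the chain. Hence the event $\mathcal B$ that all $\theta_a$ lie in $I$ has probability tending to one.

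For the ensembles of the Scaling Theorem we use Theorem 2.12 of Ref. [12], which is classical for the GOE. The eigenvalues have density proportional to

$$\prod_{a<b}|E_a-E_b|^\beta\prod_a\exp\!\Big[-\frac{\beta N(E_a-\omega^2)^2}{4g^2}\Big]. \tag{3}$$

Independently of them, $w_a=x_a/\sum_bx_b$, where the $x_a$ are independent Gamma variables of shape $\beta/2$ and mean one.

We also use an elementary bound for a probability density $\varrho$:

$$(\ln\varrho)''\ge-L\ \text{ on }[y-L^{-1/2},y+L^{-1/2}]\quad\Longrightarrow\quad\varrho(y)\le\sqrt L. \tag{4}$$

It follows by integrating $\varrho(y+x)+\varrho(y-x)\ge2\varrho(y)\exp(-Lx^2/2)$ over $0\le x\le L^{-1/2}$.

### B. The secular equation and the proof of Lemma 1

Choose an admissible band $I'$ that contains $I$ in its interior. When $\rho(A)<1$, define the time delay

$$\tau(\phi)=\sum_{\lambda}\frac{1-|\lambda|^2}{|e^{i\phi}-\lambda|^2},$$

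where the sum is over the eigenvalues of $A$, with multiplicity. It is an even function. We prove Lemma 1 together with the following statement.

**Lemma 2.** *Under the assumptions of Lemma 1, there is a complex neighborhood $\mathcal U$ of $I'$, depending only on $I$, with these properties.*

*(a) There is an analytic function $R$ on $\mathcal U$, with $|R|\le C$ and $\operatorname{Im}R\ge c$, such that $e^{i\phi}$ is an eigenvalue of $A$ whenever*

$$F(\phi^2)+R(\phi)=0. \tag{5}$$

*At fixed weights, $R$ is also analytic in the $\theta_a\in\mathcal U$ and obeys the same bounds there.*

*(b) For $\phi\in I'$ we have $\tau(\phi)\le C+C\tau_0(\phi^2)$. Outside $\pm I'$ modulo $2\pi$ we have $\tau\le C$.*

*(c) If $\phi$ solves Eq. (5) and $A^\top\ell=e^{i\phi}\ell$, then $B^\top\ell$ is parallel to a vector $n(\phi)\in\mathbb C^2$. On $\mathcal U$ we have $|n|,|n'|\le C$, and on $I'$ we have $|\det(n,\bar n)|\ge c$.*

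*Proof.* **The determinant.** Put $z=e^{i\phi}$. On normal mode $a$, the matrix $S$ acts as a $2\times2$ matrix $S_a$ with

$$2z(z-S_a)^{-1}=\mathbb 1+\frac1{\cos\phi-\cos\theta_a}\begin{pmatrix}i\sin\phi&\theta_a^{-1}\sin\theta_a\\-\theta_a\sin\theta_a&i\sin\phi\end{pmatrix}. \tag{6}$$

The ancilla block of $(z-S)^{-1}$ is $G=\sum_aw_a(z-S_a)^{-1}$. Define

$$f=\sum_a\frac{w_a}{\cos\phi-\cos\theta_a},\qquad f_\pm=\sum_a\frac{w_a\theta_a^{\pm1}\sin\theta_a}{\cos\phi-\cos\theta_a}.$$

Then $\Delta:=\det(2zG)=(1+if\sin\phi)^2+f_+f_-$. Block inversion gives

$$\det(z-A)=(2z)^{N-2}\,\Delta\prod_a(\cos\phi-\cos\theta_a),\qquad (z-A)\,[(z-S)^{-1}]_{RA}=BG, \tag{7}$$

where $RA$ denotes the reservoir–ancilla block.

For real $\phi$ outside $\pm I'$, all denominators have the same sign and are bounded away from zero. All $\sin\theta_a$ also have the same sign. Hence $f_+f_->0$ there, which gives $|\Delta|\ge1$, and $|\Delta'|\le C$.

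For $\phi$ near $I'$, the right side of Eq. (6) equals $K/(\cos\phi-\cos\theta_a)+L_a$, where

$$K=\sin\phi\begin{pmatrix}i&1/\phi\\-\phi&i\end{pmatrix},\qquad \det K=0.$$

The matrix $L_a$ is a fixed bounded analytic function of $(\phi,\theta_a)$. Thus

$$2zG=fK+\bar L,\qquad \bar L=\sum_aw_aL_a=\begin{pmatrix}1&r_1\\-r_2&1\end{pmatrix}.$$

Here $-r_1$ and $-r_2$ are weighted averages of divided differences of $\theta^{-1}\sin\theta$ and $\theta\sin\theta$ with respect to $\cos\theta$. For real arguments in $I'$, the mean value theorem gives $\theta,\theta'\in I'$ with

$$r_1=-\frac{1-\theta\cot\theta}{\theta^2},\qquad r_2=1+\theta'\cot\theta'.$$

By Eq. (2) and compactness, $\eta:=1+r_1r_2\ge c$. Since $\det K=0$,

$$\Delta=\eta+\xi f,\qquad \xi=(2i+\phi r_1+r_2/\phi)\sin\phi. \tag{8}$$

In particular, $|\Delta|\ge c|f+i|$ on $I'$. The band $-I'$ is handled by complex conjugation.

**Stability.** Consider the closed curve $\Delta\prod_a(\cos\phi-\cos\theta_a)$, $0\le\phi\le2\pi$. Its imaginary part vanishes exactly at $0$, at $\pi$, and at the $2N-2$ zeros of $f$, which lie in $\pm I$. At each of these points $\Delta>0$. Also, $\operatorname{Im}\Delta=2f\sin\phi$ has positive derivative there, because

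$$\frac{d}{d\phi}\frac{\sin\phi}{\cos\phi-\cos\theta}=\frac{1-\cos\theta\cos\phi}{(\cos\phi-\cos\theta)^2}>0.$$

So the curve avoids the origin and crosses the real axis $2N$ times, always counterclockwise. Its winding number is $N$. By Eq. (7), all $2N-2$ eigenvalues of $A$ lie in the open unit disc.

**Bounds on $W$.** Let $x$ be a real unit vector in the reservoir phase space, with normal-mode components $x^{(a)}\in\mathbb R^2$. Choose the eigenvectors of $V$ to have positive ancilla components, and put

$$y=\sum_a\frac{\sqrt{w_a}\,x^{(a)}}{\cos\phi-\cos\theta_a}.$$

On $I'$, Eq. (7) gives

$$x^\top(z-A)^{-1}B=\big(y^\top K+O(1)\big)\big(f\operatorname{adj}K+\operatorname{adj}\bar L\big)/\Delta.$$

Because $K\operatorname{adj}K=0$, this vector has norm at most $C(1+|y|/|f+i|)$. Outside $\pm I'$ its norm is at most $C$.

Regard $f$ as a function of $\zeta=\cos\phi$, extended to the real line. We use the finite-dimensional form of Clark's orthogonality relation [13]:

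$$\int_{\mathbb R}\frac{\sqrt{w_aw_b}\;d\zeta}{(\zeta-\cos\theta_a)(\zeta-\cos\theta_b)(1+f^2)}=\pi\delta_{ab}.$$

To verify it, write $2i/(1+f^2)=1/(f-i)-1/(f+i)$. The first term is analytic in the upper half-plane and the second in the lower one, and both vanish at the poles of $f$. Closing the contours leaves only the half-residues for $a=b$.

It follows that $\int_{I'}|y|^2|f+i|^{-2}d\phi\le C$. Parseval's identity then gives $x^\top Wx\le C$.

For the lower bound, let $J_R$ and $J_A$ be the symplectic forms of reservoir and ancilla. Iterating $J_R=AJ_RA^\top+BJ_AB^\top$ and applying the Cauchy–Schwarz inequality gives

$$|x^\top J_Rx'|^2\le(x^\top Wx)(x'^\top Wx').$$

Taking $x'=J_R^\top x$ yields $W\ge1/C$. This proves Lemma 1.

**Part (a).** Put $\chi=-2\phi/\sin\phi$. Comparing poles shows that $f=\chi F(\phi^2)+r_0$. Here $r_0$ is the weighted average of a fixed analytic function of $(\phi,\theta_a)$ that is real for real arguments. Therefore

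$$\Delta=\xi\chi\,\big(F(\phi^2)+R\big),\qquad R=(r_0+\eta/\xi)/\chi. \tag{9}$$

For real arguments, $\operatorname{Im}R=\eta\sin^2\phi/(\phi|\xi|^2)\ge c$. The averages $r_0,r_1,r_2$ are uniformly Lipschitz in $(\phi,\theta_1,\dots,\theta_N)$ for the maximum norm. The bounds therefore persist on a thin complex neighborhood.

**Part (b).** Differentiating the argument in Eq. (7) gives $\tau=2\operatorname{Im}(\Delta'/\Delta)-2$. On $I'$, use Eq. (9) and $|F+R|^2\ge c(1+F^2)$. Outside $\pm I'$, use $|\Delta'/\Delta|\le C$.

**Part (c).** Equation (7) gives $(B^\top\ell)^\top G=0$. Since $K$ annihilates $(1,-i\phi)^\top$, we get $(B^\top\ell)^\top\bar L\,(1,-i\phi)^\top=0$. We may therefore take

$$n=(r_2+i\phi,\;1-i\phi r_1)^\top.$$

For real $\phi$, $\det(n,\bar n)=2i\phi\eta$. ∎

### C. Capacity as an effective dimension

From now on we replace $(A,B)$ by $(W^{-1/2}AW^{1/2},W^{-1/2}B)$. This changes neither the eigenvalues of $A$ nor the directions of the vectors $B^\top\ell$. In the new coordinates,

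$$AA^\top+BB^\top=\mathbb 1,\qquad\sum_{j\ge0}A^jB(A^jB)^\top=\mathbb 1,\qquad\kappa^{-1}\le\sigma_R\le\kappa. \tag{10}$$

Regard $\sigma_R$ as a random vector in the space of symmetric matrices with the Hilbert–Schmidt inner product. Let $\Sigma$ be its covariance operator over the inputs, and put

$$\mathcal D(M)=\operatorname{tr}\big[M\Sigma(1+M\Sigma)^{-1}\big].$$

**Lemma 3.** *Under the assumptions of Lemma 1, $c\,\mathcal D(M)\le\mathcal C_{\rm het}(M)\le\mathcal C_{\max}(M)\le C\,\mathcal D(M)$.*

*Proof.* Let $Y$ be the sample second-moment matrix of $M$ Gaussian vectors with covariance $\sigma'=\sigma_R+\sigma_0$, where $0\le\sigma_0\le C$. By Lemma 1 this includes heterodyne detection.

Given the inputs, a quadratic form $y^\top Qy$ of one sample has variance $2\operatorname{tr}(Q\sigma'Q\sigma')\asymp\|Q\|_2^2$. So $Y$ has covariance $\Sigma+\Sigma_0/M$, with $c\le\Sigma_0\le C$. Least squares and Parseval's identity show, as in Ref. [3], that affine functions of $Y$ have total capacity

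$$\operatorname{tr}\big[\Sigma(\Sigma+\Sigma_0/M)^{-1}\big]\asymp\mathcal D(M).$$

This proves the lower bound.

The outcome of any Gaussian measurement can be simulated from a sample of the Wigner function by a linear map and independent Gaussian noise. Average an output over this noise and then over permutations of the samples. By Jensen's inequality its error does not increase. The result is an affine function of $Y$ with $\sigma_0=0$, which proves the upper bound. ∎

### D. Separating slow and fast observables

The next lemma is deterministic. It turns information on the time delay into decay of operator norms, with no loss from non-normality.

**Lemma 4.** *Let $A$ be a real contraction with $\rho(A)<1$. For each $T\ge1$ there is a real orthogonal projection $\Pi$, with kernel of dimension $m(T)$, such that*

$$m(T)\le2\int_{\{\tau>T\}}\tau\,d\phi,\qquad\|\Pi A^j\|\le\exp\Big(2-\frac j{32T}\Big)\quad(j\ge0).$$

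*Proof.* Define the shadow of an eigenvalue $\lambda$ as the arc $\{\phi:|e^{i\phi}-\lambda|\le2(1-|\lambda|)\}$. Call $\lambda$ slow if $\tau>T$ throughout its shadow, and fast otherwise.

The shadow has length at least $2(1-|\lambda|)$. On it, the term of $\tau$ that belongs to $\lambda$ is at least $1/[4(1-|\lambda|)]$. Each slow eigenvalue therefore contributes at least $1/2$ to the integral in the statement.

Let $\tau_f$ be the part of $\tau$ due to fast eigenvalues. Given $\phi_0$, take the fast eigenvalue nearest to $e^{i\phi_0}$, at distance $d$, and a point $\phi$ of its shadow with $\tau(\phi)\le T$. Then $|e^{i\phi}-e^{i\phi_0}|\le3d$. Hence $|e^{i\phi}-\lambda|\le4|e^{i\phi_0}-\lambda|$ for every fast $\lambda$, and so

$$\tau_f(\phi_0)\le16T\qquad\text{for all }\phi_0.$$

In particular, $1-|\lambda|\ge1/(16T)$ for every fast $\lambda$.

Let $\mathfrak B$ be the Blaschke product of the fast eigenvalues, and put $r=1-1/(32T)$. For $z=re^{i\phi}$ and fast $\lambda$ we have $|z-\lambda|\ge|e^{i\phi}-\lambda|/2$. Thus

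$$\ln|\mathfrak B(z)|^{-2}=\sum_{\lambda\ \rm fast}\ln\Big(1+\frac{(1-r^2)(1-|\lambda|^2)}{|z-\lambda|^2}\Big)\le4(1-r^2)\tau_f(\phi)\le4.$$

Take the values of $z^j/\mathfrak B(z)$ on $|z|=r$ and convolve them with the Poisson kernel of parameter $r$. The result is bounded by $e^2r^j$. It has the same negative Fourier coefficients as $z^j/\mathfrak B(z)$ on the unit circle. Multiplying by $\mathfrak B$ gives a function $z^j-\mathfrak B(z)q(z)$, with $q$ analytic on the closed disc, that is bounded by $e^2r^j$.

Let $\Pi$ project onto the sum of the generalized eigenspaces of $A^\top$ for the fast eigenvalues. It is real because $\tau$ is even. On this subspace $\mathfrak B(A^\top)=0$, so von Neumann's inequality gives $\|(A^\top)^j\Pi\|\le e^2r^j$. ∎

### E. The tail of the time delay

Put $T_*=N/g^2$ and $\beta=1$ for the Ceiling Theorem, and $T_*=N$ for the Scaling Theorem. In both cases $T_*\ge cN$ and $N_*^{1+\beta}=N^2T_*^\beta$.

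**Lemma 5.** *For $T>0$, the integral $\Lambda(T)=\int_{\{\tau_0>T\}}\tau_0\,dE$ satisfies*

$$\mathbb E\,\Lambda(T)\le CN(T_*/T)^{\beta/2}.$$

*Proof.* We use spectral averaging over $V_u=V+u\,ee^\top$. A solution of $F(E)=1/u$ is an eigenvalue of $V_u$. Its weight at the ancilla is

$$\frac1{u^2|F'(E)|}=\frac1{(1+u^2)\tau_0(E)}.$$

The substitution $u=1/F(E)$ turns $\tau_0\,dE$ into $du/(1+u^2)$. If $w_a(u)$ denotes the weights of $V_u$, then

$$\Lambda(T)\le\int_{\mathbb R}\frac{du}{1+u^2}\;\#\Big\{a:w_a(u)<\frac1{(1+u^2)T}\Big\}.$$

It therefore suffices to show, for every $a$, $u$ and $\delta>0$, that

$$\mathbb P\big(w_a(u)<\delta\big)\le C\big[(1+u^2)T_*\delta\big]^{\beta/2}. \tag{11}$$

**GOE disorder.** Put $V_{0,u}=V_0+u\,ee^\top$. Given the eigenvalues of $V_u$, its eigenvector matrix $O$ has density proportional to $\exp[N\operatorname{tr}(V_uV_{0,u})/2g^2]$ with respect to Haar measure.

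Write column $a$ of $O$ as $e\sin\alpha+e'\cos\alpha$, where $e'\perp e$ is a unit vector and $|\alpha|<\pi/2$. Then $O=\exp(\alpha U)O'$, where $U=ee'^\top-e'e^\top$ and column $a$ of $O'$ is $e'$. Under Haar measure, $\alpha$ is independent of $O'$ and has density proportional to $\cos^{N-2}\alpha$.

Given the eigenvalues and $O'$, the log-density of $\alpha$ is thus, up to a constant,

$$(N-2)\ln\cos\alpha+\frac N{2g^2}\operatorname{tr}(V_uV_{0,u}).$$

The second derivative of $V_u$ in $\alpha$ is $[U,[U,V_u]]$. Since $U$ has operator norm 1 and trace norm 2, this commutator has trace norm at most $8\|V_u\|$. On $|\alpha|\le\pi/3$ the log-density therefore has second derivative at least $-L$, where

$$L=4N\big(1+\|V_u\|\,\|V_{0,u}\|/g^2\big).$$

By Eq. (4), the density is at most $\sqrt L$ on $|\alpha|\le\pi/6$. Since $w_a(u)=\sin^2\alpha$, the conditional probability of $w_a(u)<\delta$ is at most $C\sqrt{L\delta}$. For $\delta\ge1/4$ this bound is trivial. Finally $\mathbb EL\le C(1+u^2)N/g^2$, which gives Eq. (11).

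**Chains.** Put $X'=X_\beta+(u/g)ee^\top$, with eigenvalues $y_b$. Relative to the law of $X_\beta$, the law of $X'$ has density proportional to $\exp(\beta NuX'_{11}/2g)$, and $X'_{11}=\sum_bw_b(u)y_b$.

Condition on the eigenvalues and on the ratios $w_b(u)/(1-w_a(u))$ for $b\ne a$. Then $w=w_a(u)$ has density proportional to

$$w^{\beta/2-1}(1-w)^{(N-1)\beta/2-1}\exp(kw),\qquad|k|\le\beta N|u|\,\|X'\|/g.$$

Put $L=(2+\beta)N(1+|u|\,\|X'\|/g)$. On $[0,1/L]$ the last two factors are bounded above and below by constants. The conditional probability of $w<\delta$ is therefore at most $C(L\delta)^{\beta/2}$. Averaging, with $\|X'\|\le\|X_\beta\|+|u|/g$, gives Eq. (11). ∎

### F. Proof of the upper bounds

Put $m(T)=2N-2$ for $T<1$. Lemmas 2(b), 4 and 5 give

$$\mathbb E[m(T)1_{\mathcal B}]\le CN(T_*/T)^{\beta/2}$$

for $T\ge C$. For smaller $T$ this bound is trivial.

Let $T$ be a positive integer and put $h_j=\|A^j\|_2^2$. Apply Lemma 4 with parameter $T/k$. It shows that the $T$-th power of $A$ has at most $m(T/k)$ singular values above $\exp(2-k/32)$. Therefore

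$$h_T\le C\sum_{k\ge1}m(T/k)\exp(-k/16),$$

and $h_T$ obeys the same bound in expectation as $m(T)$. For each $T$ and large $N$, Markov's inequality shows that, with probability at least $1-\varepsilon$, the event $\mathcal B$ holds and

$$m(T)^2+h_T^2\le CN_*^{1+\beta}T^{-\beta}. \tag{12}$$

Put $p_j=\|A^jB\|_2^2$. By Eq. (10), this sequence is nonincreasing and $\sum_{j\ge T}p_j=h_T$. Hence $p_{2T}\le h_T/T$.

Suppose that the centered $\sigma_R$ equals $Y_1+Y_2$, where $Y_1$ lies in a fixed subspace of dimension $d$. Then the eigenvalues of $\Sigma$ after the $d$ largest sum to at most $\mathbb E\|Y_2\|_2^2$. Consequently

$$\mathcal D(M)\le d+M\,\mathbb E\|Y_2\|_2^2.$$

The terms of Eq. (1) are independent, and each lies in a subspace of dimension at most three. Placing those with $j<2T$ in $Y_1$ gives

$$\mathcal D(M)\le6T+CM\sum_{j\ge2T}p_j^2\le6T+CMh_T^2/T. \tag{13}$$

Alternatively, fix an integer $k\ge1$. Place in $Y_1$ the terms with $j<(k+1)T$, together with the compressions of all later terms to $\ker\Pi$. What remains of a later term has squared norm at most $Cp_j\|\Pi A^jB\|_2^2$. Moreover,

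$$\sum_{j\ge(k+1)T}\|\Pi A^jB\|_2^2=\|\Pi A^{(k+1)T}\|_2^2\le C\exp(-k/16)\,h_T.$$

Thus

$$\mathcal D(M)\le3(k+1)T+m(T)^2+CM\exp(-k/16)\,h_T^2/T. \tag{14}$$

If $M\le N_*$, take $T=\lceil N_*\Phi_\beta(M/N_*)\rceil$. Equations (12) and (13) give $\mathcal D(M)\le CN_*\Phi_\beta(M/N_*)$.

If $M\ge N_*$, put $\mathsf b=1+\ln(M/N_*)$. We may assume $N_*\mathsf b^{-1/(1+\beta)}\ge1$, since otherwise the claimed bound is already of order $N^2$. Take

$$T=\lceil N_*\mathsf b^{-1/(1+\beta)}\rceil,\qquad k=\lceil32\,\mathsf b\rceil.$$

The first two terms of Eq. (14) are then at most $CN_*\mathsf b^{\beta/(1+\beta)}$. The third is at most $CM\mathsf b\exp(-2\mathsf b)\le CN_*$.

Finally, $\mathcal D(M)\le2N^2$ always holds. With Lemma 3, this proves the Ceiling Theorem and the upper bound in the Scaling Theorem. ∎

### G. Long-lived resonances

The rest of Methods concerns the ensembles of the Scaling Theorem. Call a label $a$ **regular** if

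$$|E_a-E_b|\ge\frac{|a-b|}{K_1N}\quad\text{for all }b, \tag{R1}$$

$$\sum_{b\ne a}\frac{x_b}{(E_a-E_b)^2}\le K_2N^2, \tag{R2}$$

$$\Big|\sum_{b\ne a}\frac{x_b}{E_a-E_b}\Big|\le K_3N. \tag{R3}$$

These conditions do not involve $x_a$.

**Lemma 6.** *For every $\varepsilon'>0$ there are constants $K_1,K_2,K_3$ such that the expected number of irregular labels is at most $\varepsilon'N$.*

*Proof.* The integral of $\tau_0$ over any gap $(E_a,E_{a+1})$ equals $\pi$. Call a gap short if its length is below $2/(K_1N)$. A short gap contributes at least $\pi-2>1$ to $\Lambda(K_1N)$. By Lemma 5, the expected number of short gaps is at most $CNK_1^{-\beta/2}$.

If (R1) fails for $a$ and $b$, more than half of the gaps between them are short. By the discrete Hardy–Littlewood maximal inequality, the number of such $a$ is at most a constant times the number of short gaps. Choose $K_1$ large.

Given eigenvalues for which (R1) holds, the sum in (R2) has mean at most $4K_1^2N^2$. For large $K_2$, Markov's inequality shows that few further labels violate (R2) or have $x_a>K_2$.

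For each remaining label $a$, consider the interval

$$\frac1{4K_1N}\le E-E_a\le\frac1{2K_1N}.$$

These intervals are disjoint. On each of them, $\sum_bx_b/(E-E_b)$ differs from the sum in (R3) by at most $(4K_1+1/K_1)K_2N$. If $K_3$ is large and (R3) fails, this function exceeds $K_3N/2$ in modulus throughout the interval.

Boole's identity [14] states that, for $y>0$, the set where $|\sum_bx_b/(E-E_b)|>y$ has Lebesgue measure $2\sum_bx_b/y$. So at most $16K_1\sum_bx_b/K_3$ of the remaining labels violate (R3). Choose $K_3$ large. ∎

Let $t$ satisfy $cN^{-1/(1+\beta)}\le t\le t_0$, where $t_0$ is a small constant fixed below. Put $\gamma=t/N$. The constants in the estimates that follow do not depend on $t$.

Call $a$ **dark** if $t\le x_a\le2t$. This has probability $p\asymp t^{\beta/2}$, and $Np\to\infty$. Let $J$ be the set of labels that are both dark and regular.

The number of dark labels is binomial with mean $Np$. Darkness and regularity of a given label are independent, so the expected number of dark irregular labels is at most $\varepsilon'Np$. Hence

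$$\mathbb P(|J|\ge Np/4)\ge1-4\varepsilon'-o(1). \tag{15}$$

Let $\mathcal E$ be the intersection of $\mathcal B$ with the event $N/2\le\sum_bx_b\le2N$. Its probability tends to one.

**Lemma 7.** *There are $\varepsilon_0,t_0>0$ such that the following holds on $\mathcal E$, for large $N$ and every $a\in J$. Equation (5) has a unique root $\psi_a\in\mathcal U$ with $|\psi_a^2-E_a|<\varepsilon_0/N$, and*

$$|\psi_a-\theta_a|\le C\gamma,\qquad\operatorname{Im}\psi_a\asymp\gamma.$$

*Suppose that one eigenvalue $E_b$, possibly $E_a$ itself, is moved by at most $\varepsilon_0/(4N)$ at fixed weights. Then the root remains unique in the same disc, and*

$$\big|\partial(\psi_a-\theta_a)/\partial E_b\big|\le Ct.$$

*Proof.* With $E=\phi^2$, Eq. (5) reads

$$E-E_a=-\frac{w_a}{Z(E)},\qquad Z(E)=\sum_{b\ne a}\frac{w_b}{E-E_b}+R(\sqrt E).$$

Let $E$ range over the disc of radius $\varepsilon_0/N$ about the original $E_a$. Allow one eigenvalue a complex displacement of modulus below $\varepsilon_0/(2N)$. Take $\varepsilon_0\le1/(4K_1)$.

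By (R1) and (R2), the sum in $Z$ differs by at most $8K_2\varepsilon_0$ from its undisplaced value at the center. That value is real, and by (R3) its modulus is at most $2K_3$. For small $\varepsilon_0$, Lemma 2(a) therefore gives $\operatorname{Im}Z\ge c$ and $|Z|\le C$ on the disc.

On $\mathcal E$ we have $w_a\asymp\gamma$. For small $t_0$, Rouché's theorem gives exactly one root in the disc. It lies within $C\gamma$ of the possibly displaced $E_a$ and depends analytically on the displacement. For real eigenvalues its imaginary part is $w_a\operatorname{Im}Z/|Z|^2\asymp\gamma$. Cauchy's estimate bounds the stated derivative by $CN\gamma=Ct$. ∎

Thus each $a\in J$ gives an eigenvalue $\lambda_a=e^{i\psi_a}$ of $A$ with $1-|\lambda_a|\asymp\gamma$.

### H. Separation of the pair frequencies

Fix a sign. For a quadruple $(a,b,a',b')\in J^4$ with $a\notin\{b,a',b'\}$, define

$$\Theta=\operatorname{Re}\big[(\psi_a\pm\psi_b)-(\psi_{a'}\pm\psi_{b'})\big].$$

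**Lemma 8.** *If $t_0$ is small enough, then for every $\delta>0$,*

$$\mathbb E\big[1_{\mathcal E}\,\#\{\text{quadruples with }|\Theta|\le\delta\}\big]\le C(Np)^4\delta.$$

*Proof.* Fix $b,a',b'$, and let $p'$ be the probability that these labels are all dark. The sum of $p'$ over all triples is at most $5(Np)^3$. It therefore suffices to bound the expected number of suitable $a$ by $CN\delta pp'$.

Put $\theta_*=\theta_{a'}\pm\theta_{b'}\mp\theta_b$. By Lemma 7, $|\Theta|\le\delta$ implies

$$|\theta_a-\theta_*|\le\delta+C\gamma. \tag{16}$$

Let $\varepsilon_1$ be a small constant.

**Case $\delta\ge\varepsilon_1/N$.** At most $CN\delta$ labels satisfy both (R1) and Eq. (16). These conditions involve only the eigenvalues. Independently of them, the four labels are dark with probability $pp'$. This gives the bound.

**Case $\delta<\varepsilon_1/N$.** Fix $a$ as well. Condition on all the $x$ variables and on all eigenvalues except $E_a$. Let $\mathcal S$ be the set of values of $E_a$ for which $\mathcal E$ holds and the quadruple is counted.

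Take $\varepsilon_1$ and $t_0$ small. Then Eq. (16) shows that $\mathcal S$ has diameter at most $\varepsilon_0/(4N)$. Together with (R1), it also shows that $\mathcal S$ is empty unless

$$E_{a-1}<\theta_*^2<E_{a+1}, \tag{17}$$

where $E_0=-\infty$ and $E_{N+1}=+\infty$.

Apply Lemma 7 to the four labels at one point of $\mathcal S$. It extends $\Theta$ to a function of $E_a$ on an interval containing $\mathcal S$. By uniqueness of the roots, the extension agrees with $\Theta$ on all of $\mathcal S$. Its derivative is $1/(2\theta_a)+O(t)\ge c$. Hence $\mathcal S$ has measure at most $C\delta$.

Condition (R1) holds at every point of $\mathcal S$. By Eq. (3), the conditional log-density of $E_a$ has second derivative at least $-CN^2$ within distance $1/(2K_1N)$ of such a point. By Eq. (4), the density is at most $CN$ on $\mathcal S$.

The conditional probability of $\mathcal S$ is therefore at most $CN\delta$. It vanishes unless the four labels are dark and Eq. (17) holds, and these two events are independent. For given eigenvalues, Eq. (17) holds for at most two labels $a$. Taking expectations and summing over $a$ gives $CN\delta pp'$. ∎

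The function $\delta\mapsto\ln(1+\gamma^2/\delta^2)$ is decreasing, and its integral over $(0,\infty)$ is $\pi\gamma$. Integrating Lemma 8 over its level sets and applying Markov's inequality gives, for both signs,

$$\sum_{\rm quadruples}\ln\big(1+\gamma^2/\Theta^2\big)\le C(Np)^4\gamma. \tag{18}$$

This holds on $\mathcal E$, outside an event of probability at most $\varepsilon'$.

### I. Proof of the lower bound

We work on the event where $\mathcal E$, $|J|\ge Np/4$ and Eq. (18) all hold. By Eq. (15), its probability is at least $1-5\varepsilon'-o(1)$.

**Choice of observables.** For $a\in J$, take a unit vector $\ell_a$ with $A^\top\ell_a=\lambda_a\ell_a$, and put $v_a=B^\top\ell_a$. By Eq. (10), $|v_a|^2=1-|\lambda_a|^2\asymp\gamma$. By Lemma 2(c), $v_a$ is parallel to $n(\psi_a)$. A superscript $-$ will denote complex conjugation, and a superscript $+$ no change.

The encoding is not constant. Hence the covariance operator of $\sigma(s)$ dominates the rank-one operator $Q\langle Q,\cdot\,\rangle$ for a fixed real symmetric matrix $Q\ne0$.

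Partition $I$ into a bounded number of sufficiently short intervals. One of them contains $\theta_a$ for at least $cNp$ labels $a\in J$. At its center, $n$ and $\bar n$ form a uniformly well-conditioned basis. So $|n^\top Qn^\pm|\ge c$ there for at least one sign, which we now fix. Since $n$ is Lipschitz,

$$|v_a^\top Qv_b^\pm|\asymp\gamma$$

for all labels $a,b\in J$ in that interval.

Choose two disjoint sets $J_1,J_2$ of these labels, each of size $\asymp Np$. There are $\nu\asymp N^2t^\beta$ pairs $i=(a,b)\in J_1\times J_2$. For each pair define

$$\mathcal O_i=\ell_a^\top\sigma_R\,\ell_b^\pm=\sum_{j\ge0}\mu_i^j\;v_a^\top\sigma(s_{-j})v_b^\pm,\qquad\mu_i=\lambda_a\lambda_b^\pm.$$

**The observables have bounded gain.** For a complex vector $x$, put $f_x(z)=\sum_{j\ge0}z^j(A^jB)^\top x$. By Eq. (10), $f_x$ has Hardy norm $|x|$, and $\ell_a^\top x=v_a^\top f_x(\lambda_a)$.

By (R1) and Lemma 7, for small $t_0$ the discs of radius $c\gamma$ about the $\lambda_a$ are disjoint. They lie in the annulus $1-C\gamma<|z|<1$. The sub-mean-value inequality gives

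$$\sum_{a\in J}|\ell_a^\top x|^2\le C\gamma\sum_{a\in J}|f_x(\lambda_a)|^2\le\frac C\gamma\int_{\rm annulus}|f_x|^2\le C|x|^2.$$

The linear map $\sigma_R\mapsto(\mathcal O_i)$ therefore has norm at most $C$. So the ordered eigenvalues of the covariance matrix of the $\mathcal O_i$ are at most $C$ times those of $\Sigma$. That covariance matrix dominates

$$\Gamma_{ii'}=\frac{q_i\,\bar q_{i'}}{1-\mu_i\bar\mu_{i'}},\qquad q_i=v_a^\top Qv_b^\pm.$$

We conclude that

$$\mathcal D(M)\ge c\operatorname{tr}\big[M\Gamma(1+M\Gamma)^{-1}\big],\qquad\Gamma_{ii}\asymp\gamma. \tag{19}$$

**Two estimates for $\Gamma$.** Put $\rho_{ii'}=|\mu_i-\mu_{i'}|/|1-\mu_i\bar\mu_{i'}|$. The arguments of $\mu_i$ and $\mu_{i'}$ differ by the corresponding $\Theta$, and $|\Theta|\le1$ because the interval is short. Thus

$$\rho_{ii'}^{-2}=1+\frac{(1-|\mu_i|^2)(1-|\mu_{i'}|^2)}{|\mu_i-\mu_{i'}|^2}\le1+\frac{C\gamma^2}{\Theta^2}.$$

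For distinct pairs $(a,b)$ and $(a',b')$, at least one of $(a,b,a',b')$ and $(b,a,b',a')$ is a quadruple of Sect. IV H, and both have the same $|\Theta|$. Equation (18) now gives

$$\sum_{i\ne i'}\ln\rho_{ii'}^{-2}\le C\nu^2\gamma. \tag{20}$$

For the first estimate, note that

$$|\Gamma_{ii'}|^2=\Gamma_{ii}\Gamma_{i'i'}(1-\rho_{ii'}^2)\le C\gamma^2\ln\rho_{ii'}^{-2}\qquad(i\ne i').$$

Hence $\operatorname{tr}\Gamma\asymp\nu\gamma$ and $\operatorname{tr}\Gamma^2\le C\gamma^2(\nu+\nu^2\gamma)$. Equation (19) and the Cauchy–Schwarz inequality give

$$\mathcal D(M)\ge\frac{c\,(M\operatorname{tr}\Gamma)^2}{M\operatorname{tr}\Gamma+M^2\operatorname{tr}\Gamma^2}\ge c\min\{M\nu\gamma,\;\nu,\;1/\gamma\}. \tag{21}$$

For the second estimate, the Cauchy determinant formula gives

$$d_i:=\frac1{(\Gamma^{-1})_{ii}}=\Gamma_{ii}\prod_{i'\ne i}\rho_{ii'}^2.$$

By Eq. (20), at least half of the pairs have $d_i\ge c\gamma\exp(-C_1\nu\gamma)$, for a constant $C_1$. The number $d_i$ is the minimum of $y^*\Gamma y$ over vectors with $y_i=1$. The same characterization applied to $1+M\Gamma$ shows that $[(1+M\Gamma)^{-1}]_{ii}\le1/(1+Md_i)$. Therefore

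$$\mathcal D(M)\ge c\sum_i\frac{Md_i}{1+Md_i}\ge c\,\nu\min\{1,\;M\gamma\exp(-C_1\nu\gamma)\}. \tag{22}$$

**Choice of $t$.** If $M\le N_*$, take $t=t_0M^{-1/(2+\beta)}$. Then

$$M\nu\gamma\asymp1/\gamma\asymp NM^{1/(2+\beta)},\qquad\nu\asymp N^2M^{-\beta/(2+\beta)}\ge NM^{1/(2+\beta)}.$$

Equation (21) gives $\mathcal D(M)\ge cNM^{1/(2+\beta)}=cN_*\Phi_\beta(M/N_*)$.

If $M\ge N_*$, put $\mathsf b=\min\{N,\,1+\ln(M/N_*)\}$ and take $t=t_1(\mathsf b/N)^{1/(1+\beta)}$. Since $\nu\gamma\asymp t_1^{1+\beta}\mathsf b$, we can fix a constant $t_1\le t_0$ such that $C_1\nu\gamma\le\mathsf b$. Also $\gamma\ge t_1/N_*$, so $M\gamma\exp(-\mathsf b)\ge c$. Equation (22) gives

$$\mathcal D(M)\ge c\,\nu\ge cN_*\mathsf b^{\beta/(1+\beta)}=c\min\{N^2,\;N_*\Phi_\beta(M/N_*)\}.$$

Lemma 3 transfers both bounds to $\mathcal C_{\rm het}$. Taking $\varepsilon'=\varepsilon/20$, and applying Sect. IV F with $\varepsilon/2$, completes the proof of the Scaling Theorem. ∎
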